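# Noisy Graph Neural Networks with Lipschitz Constant 1+ε Can Stay at the Noise Floor in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise added after every step of a recurrent graph neural network keeps the variance of the node representations above a noise floor. We ask how far locality can raise this lower bound for networks with a residual channel on a two-dimensional lattice of $N$ nodes.

Under a local form of the contraction assumption, the stationary variance per node is at least $c\sigma^2\log N$, for linear and nonlinear updates alike. Our main result is that this improvement disappears under an arbitrarily small relaxation of the assumption. For every $\varepsilon>0$ we construct a $(1+\varepsilon)$-Lipschitz message-passing rule of width $O(1/\varepsilon)$, independent of $N$, whose stationary variance per node is at most $C_\varepsilon\sigma^2$. Every channel receives independent noise and is counted in the variance. In infinite volume, the network spontaneously breaks a continuous symmetry in two dimensions.

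## 1 Introduction

Repeated message passing tends to make node representations alike. Haghir Chehreghani [1] proposes to counter this with the recurrence

$$H^{(t+1)}=F(H^{(t)})+\sigma\,\Xi^{(t)},\tag{1}$$

where the entries of the matrices $\Xi^{(t)}$ are independent standard Gaussians. Assuming that $F$ contracts the zero-mean subspace, he shows that the stationary variance and Dirichlet energy are positive, and he asks what happens under weaker stability assumptions.

That argument sees only the most recent noise, which gives variance of order $\sigma^2$ per node. A local network should also accumulate older noise, because it removes slowly varying perturbations slowly. On a two-dimensional lattice, linear diffusion has variance of order $\sigma^2\log N$, and this logarithm is a known limitation of local linear feedback [5, 6]. This suggests the following question.

> When contraction is relaxed, does locality still force the stationary variance to exceed the noise floor by a factor that grows with the graph?

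We show that it does not, however slight the relaxation. For the family of conditions in Assumption 4.3, indexed by a constant $\alpha\ge1$, the best possible lower bound on the variance per node has order

$$\sigma^2\log N\quad\text{if }\alpha=1,\qquad\qquad \sigma^2\quad\text{if }\alpha>1.$$

The example has two layers that carry features in opposite directions. Ordinarily the layers exchange their contents, and transport is diffusive. Auxiliary channels turn rare noise values into large regions in which the exchange is suspended. Transport there is ballistic, and it removes long-wavelength perturbations polynomially faster than diffusion.

**Why the result matters.** Dirichlet energy is often divided by variance to measure oversmoothing independently of scale. For locally contractive networks this ratio tends to zero on large lattices at every noise level. For our network it stays bounded below. An analysis carried out under contraction can therefore be qualitatively wrong for networks that are almost contractive.

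The contributions are as follows.

1. We construct a fixed, translation-invariant, $(1+\varepsilon)$-Lipschitz network with a unique invariant measure and bounded variance per node (Theorem 5.10). This is the main result.
2. We show that the logarithmic lower bound holds for nonlinear networks at $\alpha=1$ (Theorem 5.1), so the threshold is exact.
3. We deduce escape from scale-invariant oversmoothing, and continuous symmetry breaking in two dimensions (Corollaries 5.11 and 5.12).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the network, Section 5 contains the analysis, and Sections 6 and 7 discuss limitations and conclude.

## 2 Related Work

**Oversmoothing.** The collapse of deep message passing was analyzed in [2, 3], and normalized Dirichlet energies are used in [4]. Our noisy model is that of [1].

**Noisy consensus.** Bamieh, Jovanović, Mitra and Patterson [5] prove a $\log N$ lower bound on the two-dimensional torus for spatially invariant linear feedback of bounded effort that uses relative measurements. Tegling, Mitra, Sandberg and Bamieh [6] show that it persists when each node has an additional linear controller state. These are the closest quantitative results.

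**Order in two dimensions.** At equilibrium, the Mermin–Wagner theorem [7] and delocalization theorems for random surfaces [8] exclude the behavior constructed here. The physics literature describes nonequilibrium exceptions through field-theoretic arguments and simulation. They include flocks [9], two-temperature dynamics [10], superdiffusing oscillators [11], imposed shear [12], and noise obeying a conservation law [13, 14]. The idea that fast transport can suppress fluctuations comes from this literature.

**Techniques.** Counter-propagating layers come from lifted Markov chains [15], and heavy-tailed flights from Lévy walks [16]. We use Nash's inequality [17], Fourier splitting [18], and Loynes' monotone construction [19]. The Gaussian Poincaré inequality is applied to a noisy surface as in [20]. Theorem 5.1 adapts the principle that a bounded stream function leaves transport diffusive [21]. See also [22] for variance lower bounds derived from diffusive influence.

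**Positioning of the present work.** We know of no earlier proof of bounded fluctuations in two dimensions for a fixed, shift-equivariant, globally Lipschitz local rule of finite width with independent additive noise in every coordinate. The rule has no noiseless memory, no position-dependent weights and no parameters tuned to $N$.

## 3 Mathematical Setting

### 3.1 Graphs and node representations

Let $\mathbb T=\mathbb Z_n^2$ with $n\ge20$. The graph $G_n$ has two nodes $(x,+)$ and $(x,-)$ at each site $x\in\mathbb T$. Distinct nodes are adjacent when their sites are equal or adjacent. Thus $G_n$ is $9$-regular, with $N=2n^2$ nodes and $m=9n^2$ edges. Let $L$ be its Laplacian.

For $H\in\mathbb R^{N\times d}$, let $\bar H=PH$ be $H$ with its column means removed. Norms are Euclidean or Frobenius. Put

$$\mathcal D(H)=\operatorname{Tr}(H^\top LH),\qquad \mathcal E(H)=\mathcal D(H)/m,\qquad \mathcal V(H)=\|\bar H\|^2/N.$$

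For a scalar field $\phi=(\phi_+,\phi_-)$ on the nodes, write

$$\rho[\phi]=\tfrac12(\phi_++\phi_-),\qquad j[\phi]=\tfrac12(\phi_+-\phi_-).$$

Gradients are $\nabla_if(x)=f(x+e_i)-f(x)$. Frequencies $\theta$ range over $(2\pi/n)\mathbb Z^2\cap(-\pi,\pi]^2$.

### 3.2 The noise floor

**Lemma 3.1.** For every measurable $F$ and every $t\ge1$,

$$\mathbb E\mathcal V(H^{(t)})\ge(1-1/N)\,d\sigma^2,\qquad \mathbb E\mathcal E(H^{(t)})\ge2d\sigma^2.$$

*Proof.* Condition on $H^{(t-1)}$, and use $\operatorname{Tr}P=N-1$ and $\operatorname{Tr}L=2m$. ∎

**Remark 3.1.** Theorems 5.4 and 5.6 of [1] state lower bounds containing a factor $1/(1-\alpha^2)$, where $\alpha$ is the contraction constant. An inequality is reversed in the proof of the first of these, and the factor belongs in an upper bound. For a counterexample, let $F$ be $\alpha$ times the projection onto one $\lambda_2$-eigenvector in one channel. In stationarity,

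$$\mathbb E\|\bar H\|^2=\sigma^2(N-1)d+\frac{\sigma^2\alpha^2}{1-\alpha^2},\qquad \mathbb E\mathcal E=2d\sigma^2+\frac{\lambda_2\sigma^2\alpha^2}{m(1-\alpha^2)}.$$

Both stated bounds fail for $\alpha$ near $1$. Lemma 3.1 preserves the qualitative conclusion of [1] and is our baseline.

### 3.3 Standard tools

Let $f$ be a Lipschitz function of a standard Gaussian vector. Integration by parts with Bessel's inequality, and the Poincaré inequality, give

$$\|\mathbb E\nabla f\|^2\le\operatorname{Var}f\le\mathbb E\|\nabla f\|^2.\tag{2}$$

Gaussian concentration gives $\mathbb P(|f-\mathbb Ef|>u)\le2\exp(-u^2/(2\operatorname{Lip}(f)^2))$.

For a nonnegative stationary sequence, the maximal ergodic inequality states that $\mathbb P(\sup_\tau\tau^{-1}\sum_{t=1}^\tau X_t>u)\le\mathbb EX_1/u$.

Doob's theorem [23] concerns a Markov chain with an invariant probability measure and mutually equivalent transition laws. It states that the measure is unique and that the chain converges to it in total variation from every state.

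## 4 Noisy Recurrent Graph Neural Networks

### 4.1 Standing assumptions

**Assumption 4.1 (Locality and homogeneity).** The new feature of a node depends only on its own feature and those of its neighbors. The map $F$ commutes with translations of $\mathbb T$, and $F(0)=0$.

A message may depend on the direction of its edge and on the layers of its endpoints. A rule is *fixed* if the same local function is used for every $n$.

**Assumption 4.2 (Residual channel).** Adding the same vector $c\in\mathbb R^d$ to every node adds $c_1$ to the first channel of every output and leaves the other channels unchanged.

This implies the projection invariance $PF(H)=PF(PH)$ of [1], so $\bar H^{(t)}$ is a Markov chain.

**Assumption 4.3 (Local contraction with constant $\alpha$).** For some $\gamma>0$ independent of $n$,

$$\|F(H)-F(H')\|^2+\gamma\,\mathcal D(H-H')\le\alpha^2\|H-H'\|^2.$$

Assumption 4.2 forces $\alpha\ge1$. For $\alpha=1$, the condition implies the contraction assumption of [1], with constant $\sqrt{1-\gamma\lambda_2(L)}$. Lazy graph diffusion is an example. Since $\mathcal D(H)\le18\|H\|^2$, a $(1+\varepsilon)$-Lipschitz map satisfies the condition for every $\alpha>1+\varepsilon$.

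### 4.2 The gated network

Replacing $F$ by $\sigma F(\cdot/\sigma)$ lets us take $\sigma=1$. Fix $\varepsilon\in(0,1)$, and put

$$\varepsilon_0=\varepsilon/6,\qquad q=1.001,\qquad \eta=10^{-5}.$$

An integer delay $M$ is chosen in Proposition 4.1, and a constant $B\ge3$ in Lemma 5.3. Below, $w$, $\kappa^1,\kappa^2,\kappa^3$, $\xi^1,\dots,\xi^4$ and $\xi^y_\pm$ are independent standard Gaussian fields on $\mathbb T\times\mathbb Z$.

**The signal.** Define levels $\Lambda_k=q^k$ for $k\ge0$, and $\Lambda_{-1}=0$. The staircase $\operatorname{st}$ is the continuous function that vanishes on $(-\infty,\frac12]$, equals $\Lambda_k$ on $[(1-10\eta)\Lambda_k,(1+10\eta)\Lambda_k]$, and is linear in between. It is nondecreasing and $3$-Lipschitz. For $v\ge0$ let

$$\chi(v,\kappa)=\min\{v,\ 1001(v-\kappa)_+\}.$$

This equals $v$ if $\kappa\le v/q$, and $0$ if $\kappa\ge v$. It is nondecreasing in $v$ and nonincreasing in $\kappa$.

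Put $\tilde u^0=w/\sqrt{3.1}$, and $\tilde u^i=u^i+\eta\xi^i$ for $i=1,2,3$. With $o_1=0$, $o_2=e_1$ and $o_3=-e_2$, set

$$u^i_x(t+M)=\chi\Big(\operatorname{st}\big(\max\{\tilde u^{i-1}_x(t),\ \tilde u^i_{x-o_i}(t)\}\big),\ \kappa^i_x(t)\Big).\tag{3}$$

We call $\tilde u^0$ the *seeds*, $\kappa^i$ the *erasers*, and $I=u^3$ the *signal*. The first stage holds a large seed in place until it is erased. The second spreads it along a line, and the third over a region of the plane.

**The threshold.** Let $\Psi(r)=\big(r-B\sqrt{\log(B+r_+)}\big)_+$. This function is nondecreasing and $1$-Lipschitz, and $\Psi(r)\le(r-B)_+$. With $\zeta=\eta\xi^3+\xi^4/\varepsilon_0$, set

$$R_x(t)=\Psi\big(R_x(t-1)+I_x(t)+\zeta_x(t)\big).\tag{4}$$

**The residual channel.** Define

$$K_\pm f(x)=\tfrac14\big(2f(x)+f(x\mp e_1)+f(x\mp e_2)\big),\qquad \operatorname{soft}(z,r)=\operatorname{sign}(z)(|z|-r)_+,$$

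and set

$$y_\pm^{t+1}=K_\pm y_\pm^t\mp\tfrac12\operatorname{soft}\big(j[y^t],\ \varepsilon_0^2R(t)\big)+\xi^y_\pm(t).\tag{5}$$

The two layers drift in the directions $\pm\mathbf v$, where $\mathbf v=(1,1)$.

### 4.3 Realization as a recurrent network

**Proposition 4.1.** For a suitable $M=O(1/\varepsilon)$, equations (3)–(5) are realized by a recurrence (1) of width $7M+2$. The rule is fixed and $(1+\varepsilon)$-Lipschitz, and it satisfies Assumptions 4.1 and 4.2.

*Proof.* The first channel is $y$. Every other channel $h$ stores one register per site, namely $(h_+-h_-)/\sqrt2$. A new register value $r$ is written as $h_\pm=\pm r/\sqrt2$. Reading is $1$-Lipschitz and writing is an isometry. Registers receive independent standard noise and are unaffected by common shifts.

Let $z=(w,\kappa^1,\kappa^2,\kappa^3,\tilde u^1/\eta,\tilde u^2/\eta,\tilde u^3/\eta)$. Equation (3) says that $z(t+M)$ equals $\Gamma(z(t))$ plus standard noise. Here $\Gamma$ is local, $\Gamma(0)=0$, and $\operatorname{Lip}(\Gamma)$ is bounded by an absolute constant.

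Let $\vartheta=1+\varepsilon/2$, choose $M$ so that $\vartheta^{M-1}$ exceeds that constant, and put $\Sigma^2=\sum_{i=0}^{M-1}\vartheta^{2i}$. Use $M$ groups of seven registers, with updates

$$p_1'=\Sigma\vartheta^{1-M}\,\Gamma(p_M/\Sigma),\qquad p_{i+1}'=\vartheta p_i.$$

This map is $\vartheta$-Lipschitz, and $z=p_M/\Sigma$ obeys (3). Different times use disjoint noise variables, so the effective noise is independent across time.

One further register is updated by $r'=\varepsilon_0\Psi(r/\varepsilon_0+\tilde u^3)$, and the threshold in (5) is $\varepsilon_0r'$. For fixed thresholds, the Jacobian of (5) is doubly stochastic, so (5) is $1$-Lipschitz in $y$. The couplings among $p$, $r$ and $y$ add at most $3\varepsilon_0$ to the Lipschitz constant. The total is at most $\vartheta+3\varepsilon_0=1+\varepsilon$. ∎

### 4.4 Roadmap of the analysis

We first treat $\alpha=1$. We then construct the stationary gated network and bound its variance through the linearized dynamics. Finally, we show that large regions without exchange are frequent enough to make this bound uniform in $n$.

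## 5 Asymptotic Analysis

### 5.1 Locally contractive networks

**Theorem 5.1 (Logarithmic lower bound).** Suppose that Assumptions 4.1–4.3 hold with $\alpha=1$. The invariant measure $\mu$, which exists by [1, Theorem 5.1], satisfies

$$\boxed{\mathbb E_\mu\mathcal V\ge c\,\sigma^2\log N,\qquad \mathbb E_\mu\mathcal E\le C\sigma^2,}$$

where $c,C>0$ depend only on $d$ and $\gamma$.

*Proof.* Stationarity and Assumption 4.3 with $H'=0$ give $\gamma\,\mathbb E_\mu\mathcal D\le\sigma^2Nd$, which is the second bound.

We prove the first bound at a fixed time $Cn^2$, from any deterministic initial state, without using $F(0)=0$. Gaussian mollification preserves the remaining assumptions and approximates $F$ uniformly. We may therefore take $F$ smooth.

Identify a function $\psi$ on $\mathbb T$ with the representation that equals $\psi$ in the first channel of both layers and vanishes in the other channels. Each Jacobian $DF(H)$ has norm at most one and fixes constant $\psi$, so its transpose also fixes constant $\psi$. We claim that

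$$|\langle\psi,(DF(H)-DF(0))\phi\rangle|\le C\sqrt{\mathcal D(\psi)\mathcal D(\phi)}.\tag{6}$$

The form on the left is local, and it vanishes when either argument is constant across nodes. In particular it is at most $C\sqrt{\mathcal D(\psi)}\|\phi\|$, which handles the part of $\phi$ that is antisymmetric between the layers.

On each channel of the symmetric part, the form is a bounded nearest-neighbor matrix on $\mathbb T$ with zero row and column sums. The symmetric part of that matrix is a weighted sum of products of gradients, and satisfies (6). The antisymmetric part is a divergence-free flow $J$, which depends locally on $H$ and vanishes for $H=0$.

Changing $H$ at one site changes $J$ by a divergence-free flow supported near that site. Such a flow has zero flux through closed dual paths, and through dual paths whose endpoints are far from the site. Setting $H$ to zero one site at a time shows that $J$ has zero flux through closed dual paths and flux $O(1)$ through all others. Hence $J$ has a bounded stream function $s$ on the faces, and its contribution to (6) is

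$$\sum_fs(f)\sum_{(x,x')\in\partial f}\big(\psi(x)\phi(x')-\psi(x')\phi(x)\big).$$

Each inner sum is unchanged when a constant is added to $\psi$ or $\phi$. It is therefore bilinear in their gradients around $f$, and (6) follows.

Now take $\psi=N^{-1/2}e^{i\theta\cdot x}$ with $\theta\ne0$. By translation invariance, $DF(0)^\top\psi=\bar\lambda\psi+\psi'$, where $\psi'$ lies in the antisymmetric part and the auxiliary channels, and $\|\psi'\|\le C|\theta|$. The trigonometric polynomial $\lambda(\theta)$ has bounded real coefficients summing to one. Thus $1-C|\theta|^2\le|\lambda|\le1$.

Propagate $\phi^0=\psi$ by the Jacobians along a trajectory. Assumption 4.3 gives $\sum_t\mathcal D(\phi^t)\le1/\gamma$. By locality and Assumption 4.2, the auxiliary part of $\phi^{t+1}$ has squared norm at most $C\mathcal D(\phi^t)$. Together with (6), this shows that $m_t=\langle\psi,\phi^t\rangle$ satisfies

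$$\sum_t|m_{t+1}-\lambda m_t|^2\le C|\theta|^2,\qquad\text{and hence}\qquad |m_t-\lambda^t|\le C|\theta|\sqrt t.$$

Thus $|\mathbb Em_t|\ge1/2$ for $t\le c|\theta|^{-2}$. The derivative of $\langle\psi,H\rangle$ in direction $\psi$, with respect to the noise injected $t$ steps earlier, has the form $\sigma m_t$. By (2), $\mathbb E|\langle\psi,H\rangle|^2\ge c\sigma^2|\theta|^{-2}$. Summing over $\theta\ne0$ gives $\mathbb E\|\bar H\|^2\ge c\sigma^2N\log N$. ∎

Lazy linear diffusion attains this order. The rest of the section concerns the gated network. From now on, positive constants $c,C$ depend only on $\varepsilon$.

### 5.2 Stationary signals and thresholds

For $i\ge1$, draw arrows into $(i,x,t+M)$ from $(i-1,x,t)$ and from $(i,x-o_i,t)$. Assign a value to each finite directed path as follows. Start from the seed if the first vertex has $i=0$, and from $u=0$ otherwise. Then apply (3) along the path, retaining only the corresponding argument of the maximum.

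Define $u^i_x(t)$ as the supremum of the values of the paths ending at $(i,x,t)$. The maps involved are continuous and nondecreasing, so this is a stationary solution of (3) once it is finite. Let $I^{[r]}$ be the signal obtained from paths with at most $r$ arrows.

**Lemma 5.2.** We have $\mathbb P(u^i_x(t)>\lambda)\le Ce^{-c\lambda^2}$ for $\lambda\ge0$, and $\mathbb E(I-I^{[r]})\le Cr^{-c}$.

*Proof.* Take a path of positive value and discard everything before its last zero. Let $k$ be minimal such that all outputs of $\operatorname{st}$ along it are at most $\Lambda_k$. Every eraser on the path is then smaller than $\Lambda_k$.

The first output exceeding $\Lambda_{k-1}$ requires either a seed above $\Lambda_{k-1}$ or a variable $\xi^i$ above $9\Lambda_k$. Put $\pi_k=\mathbb P(\kappa\ge\Lambda_k)$. At a given vertex, this exceptional event has probability at most

$$Ce^{-3.09\Lambda_k^2/2}\le C\pi_k^{3.05},$$

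and it is independent of the erasers. At most $C\tau^2$ paths with $\tau$ arrows end at a given vertex. Keeping only the part of the path from the exceptional vertex onward gives

$$\mathbb P(u^i_x(t)>\lambda)\le C\sum_{\Lambda_k>\lambda}\pi_k^{3.05}\sum_\tau\tau^2(1-\pi_k)^\tau\le C\sum_{\Lambda_k>\lambda}\pi_k^{0.05}\le Ce^{-c\lambda^2}.$$

If $I\ne I^{[r]}$, there is such a path with more than $r$ arrows. Keep either its last $r$ arrows or the part from the exceptional vertex onward, whichever is longer. This gives

$$\mathbb P(I\ne I^{[r]})\le C\sum_k\pi_k^{3.05}\Big(r^3e^{-\pi_kr}+\sum_{\tau>r}\tau^2e^{-\pi_k\tau}\Big)\le C\sum_k\pi_k^{0.05}e^{-\pi_kr/2}\le Cr^{-0.04}.$$

Cauchy–Schwarz completes the proof. ∎

Define $R$ as the increasing limit of the solutions of (4) started from zero at time $-T$. Put $X=I+|\zeta|$. Call $(x,t)$ *quiet* if, for every $\tau\ge1$, the average of $X_x$ over the $\tau$ steps ending at $t$ is at most $B/2$.

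**Lemma 5.3.** The constant $B$ can be chosen independently of $n$ so that the following hold.

1. $\mathbb ER_x(t)^{20}\le C$.
2. $R_x(t)=0$ at quiet points. The same holds if the defining inequality is satisfied for all $\tau\le\tau_0$ and $R_x(t-\tau_0)\le B\tau_0/2$.
3. For $1\le r\le n/2$, the probability that none of $x,x+\mathbf v,\dots,x+r\mathbf v$ is quiet at time $t$ is at most $Cr^{-c}$.

*Proof.* The variable $X$ has Gaussian tails. Put $Y=\exp((X+1)^2/B^2)$, and choose $B\ge8\mathbb EX$ so large that $\mathbb E(X+Y)^{21}\le C$.

Consider one step $R\mapsto R'$. If $X\le B\sqrt{\log(B+R)}-1$, then $R'\le(R-1)_+$. Otherwise $R\le Y$ and $R'\le X+Y$. In both cases,

$$R'^{\,21}\le R^{21}-R^{20}+2(X+Y)^{21}.$$

Sum the expectations for the process started from zero. Monotone convergence gives part 1. Part 2 follows by iterating $R'\le(R+X-B)_+$.

For part 3 we may take $r$ large. Choose $\lceil\log_2r\rceil$ points of the segment at mutual distance greater than $2r'$, with $r'$ of order $r/\log r$. The time series $I^{[r']}+|\zeta|$ at these points are independent. By the maximal ergodic inequality, each has all its backward averages at most $B/4$ with probability at least $1/2$. By the same inequality and Lemma 5.2, some backward average of $I-I^{[r']}$ at one of the points exceeds $B/4$ with probability at most $C(r')^{-c}\log r$. ∎

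### 5.3 The invariant measure and the linearized dynamics

For a *gate* $a:\mathbb T\to[0,1]$, define

$$(A[a]\phi)_\pm=K_\pm\phi_\pm\mp\tfrac12a\,j[\phi].$$

This matrix is doubly stochastic. The difference of two solutions of (5) with the same thresholds and noise evolves by such matrices, with $a=1$ wherever $R=0$.

**Lemma 5.4.** For every gate,

$$\|\phi\|^2-\|A[a]\phi\|^2\ge\frac1{16}\sum_x\delta(x),\qquad \delta=|\nabla\phi_+|^2+|\nabla\phi_-|^2+a\,j[\phi]^2.\tag{7}$$

Every row of a product of $t$ such matrices has squared norm at most $C\big((t+1)^{-1}+N^{-1}\big)$.

*Proof.* The left side of (7) equals $\frac12\sum_{v,u,u'}A_{vu}A_{vu'}(\phi_u-\phi_{u'})^2$. Retain the terms with $u=v$ or $u'=v$, and use $A_{vv}\ge1/4$. The same argument applies to $A^\top$.

For $f\ge0$ on $\mathbb T$ with total mass at most one, splitting frequencies at $|\theta|=h$ gives $\|f\|^2\le C(N^{-1}+h^2+h^{-2}\|\nabla f\|^2)$. Optimizing gives $\|f\|^2\le C(N^{-1}+\|\nabla f\|)$. Hence the squared norms $m_t$ of a probability vector propagated by the transposes obey

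$$m_{t+1}\le m_t-c(m_t-C/N)_+^2.$$

The row bound follows. ∎

Let $y^{[T]}$ be the centered solution of (5) at time $0$, started from zero at time $-T$.

**Proposition 5.5.** The variables $y^{[T]}$ converge almost surely and in $L^2$. The resulting stationary centered process $y^t$ satisfies $\mathbb E\,j[y^t](x)^2\le C$. The chain $\bar H^{(t)}$ has a unique invariant probability measure and converges to it in total variation from every state.

*Proof.* Whenever the origin is quiet, (7) shows that differences of centered solutions contract by a factor $1-c_n<1$. By the ergodic theorem, such times have positive density. The increments $y^{[T+1]}-y^{[T]}$ are therefore almost surely summable.

Apply (7) to the update of $y$ compared with the update of zero. Average over time for the process started from zero, and use Fatou's lemma. This gives

$$\mathbb E\sum_x\Big(|\nabla y_+|^2+|\nabla y_-|^2+\big(|j[y]|-\varepsilon_0^2R\big)_+^2\Big)\le16N.$$

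Translation invariance and Lemma 5.3 give $\mathbb Ej[y]^2\le C$ and $\mathbb E\|y\|^2<\infty$. Since $\|y^0-y^{[T]}\|\le\|y^{-T}\|$, the convergence also holds in $L^2$.

We have constructed a stationary version of every channel. The transition laws have positive densities on the zero-mean subspace, so Doob's theorem applies. ∎

We now work in stationarity. The Jacobian of (5) is almost surely $A[a^t]$, where

$$a^t(x)=\mathbf 1\{|j[y^t](x)|\ge\varepsilon_0^2R_x(t)\}.$$

Let $\phi^0$ be an independent standard Gaussian field, and put $\phi^{t+1}=A[a^t]\phi^t$. Write $\rho^t=\rho[\phi^t]$ and $j^t=j[\phi^t]$, and let $\delta^t$ be as in (7). Put $g(t)=N^{-1}\mathbb E\|\phi^t\|^2$. Lemma 5.4 gives

$$\mathbb E\,\delta^t(x)\le32\big(g(t)-g(t+1)\big),\tag{8}$$

$$\mathbb E\big[\phi^t_\pm(x)^2\mid\text{all network noise}\big]\le C/s\qquad(t\ge s,\ 1\le s\le N).\tag{9}$$

Let $\mathcal G_T$ be generated by all thresholds and by the last $T$ residual noises entering $y^0$.

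**Lemma 5.6.** Let $f$ be a linear functional vanishing on constants. Then $\mathbb E[f(y^0)\mid\mathcal G_0]=0$, and

$$\mathbb E\operatorname{Var}\big(f(y^0)\mid\mathcal G_T\big)\le\sum_{t\ge T}\mathbb Ef(\phi^t)^2.$$

*Proof.* Given the thresholds, $y^{[T']}$ is odd in the residual noise. This gives the first assertion.

For the second, condition also on $y^{-T'}$, where $T'>T$. By (2) and stationarity, the expected conditional variance is at most the right side. The conditional mean differs from the $\mathcal G_T$-measurable variable $\mathbb E[f(y^{[T']})\mid\mathcal G_T]$ by $o(1)$ in $L^2$ as $T'\to\infty$. ∎

**Lemma 5.7.** For $2\le\ell\le n$, the oscillation of $y^0$ over both layers of the box $|x|_\infty\le30M\ell$ has second moment at most $C\log^2\ell$.

*Proof.* Put $y'=\mathbb E[y^0\mid\mathcal G_{\ell^2}]$ and $y''=y^0-y'$. Given the thresholds, each coordinate of $y'$ is centered. By Lemma 5.4, it is $C\sqrt{\log\ell}$-Lipschitz in the residual noise. Gaussian concentration gives $\mathbb E\max|y'|^2\le C\log^2\ell$ on the box.

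By Lemma 5.6, (8) and (9), $\mathbb E|\nabla y''_\pm|^2\le C\ell^{-2}$. Extend the fields periodically to $\mathbb Z^2$. Effective resistances within the box are $O(\log\ell)$, so the squared oscillation of $y''_\pm$ is at most $C\log\ell\sum_{\rm box}|\nabla y''_\pm|^2$. Its expectation is $O(\log\ell)$. The bound $\mathbb Ej[y^0](0)^2\le C$ connects the two layers. ∎

### 5.4 Large regions without exchange

Fix a time $s$ and an integer $\ell$ with $\ell_0\le\ell\le n/600$, where $\ell_0$ is a large constant. Put

$$b=\lceil\ell^{0.53}\rceil,\qquad \mathcal S=\{x:\ |x|_\infty\le6\ell,\ |x_1-x_2|\le b\}.$$

Let $\Lambda$ be the smallest level with $\Lambda^2\ge2.02\,q^2\log\ell$. Then $\Lambda^2\le2.03\log\ell$, and $\mathbb P(\kappa>\Lambda/q)\le\ell^{-1.01}$.

Consider the integer triples $\iota=(z,t_0,h)$ with

$$z\in[-8\ell,-7\ell]\times[7\ell,8\ell],\qquad s\le t_0<s+\ell,\qquad \ell\le Mh\le2\ell.$$

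Each has a *trigger* event, in which a seed of level $\Lambda$ is followed by a large eraser:

$$\mathcal T_\iota=\big\{\Lambda\le\tilde u^0_z(t_0)\le(1+10\eta)\Lambda,\quad \kappa^1_z(t_0+Mh)\ge\Lambda\big\}.$$

Each trigger is independent of $(y^s,\phi^s)$, and $\mathbb P(\mathcal T_\iota)\ge c\Lambda^{-2}e^{-4.1\Lambda^2/2}\ge\ell^{-4.17}$. There are at least $c\ell^4$ triples, so

$$p:=\sum_\iota\mathbb P(\mathcal T_\iota)\ge\ell^{-0.2}.\tag{10}$$

With $t_*=t_0+M(2+z_2-z_1)$, define

$$t_1=t_*-Mb,\quad t_2=t_*+2Mb,\quad t_3=t_*+M(h-b),\quad t_4=t_*+M(h+2b).$$

These times lie in the window $[s,s+20M\ell)$.

**Lemma 5.8.** There are pairwise disjoint events $\mathcal A_\iota\subset\mathcal T_\iota$, determined by the network noise, such that $\mathbb P(\mathcal A_\iota\mid\mathcal T_\iota)\ge1-C\ell^{-c}$ and the following hold.

1. On $\mathcal A_\iota$, we have $a^t(x)=0$ for $x\in\mathcal S$ and $t_2\le t\le t_3$.
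2. Let $x\in\mathcal S$ and $t\in[s,t_1]\cup\{t_4\}$. The probability that $\mathcal A_\iota$ occurs and $a^t$ vanishes at all of $x,x+\mathbf v,\dots,x+\lceil\ell^{1/4}\rceil\mathbf v$ is at most $C\ell^{-c}\,\mathbb P(\mathcal T_\iota)$.

*Proof.* Let $|x|_\infty\le7\ell$. Consider the path from the trigger seed to $x$ that visits $i$ vertices of the first stage and does not wind around the torus. It arrives at time

$$t_*+M(i+x_1-x_2).\tag{11}$$

Call it *blocked* if one of its erasers in stages 2 and 3 exceeds $\Lambda/q$. For fixed $x$, these events are independent over $i$, and each has probability at most $C\ell^{-0.01}$.

Let $\beta\in(0,1/2)$ be a small constant, chosen below. Define $\mathcal A_\iota$ by $\mathcal T_\iota$ and the following conditions. In (ii)–(vi), times range over the window and sites over $|x|_\infty\le8\ell$.

- (i) No other seed in the ranges allowed for $(z,t_0)$ is at least $\Lambda$. No other eraser $\kappa^1_z(t)$ with $s\le t\le s+3\ell$ exceeds $\Lambda/q$.
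- (ii) All of $|\xi^1|,|\xi^2|,|\xi^3|$ are at most $10\Lambda$.
- (iii) No $x\in\mathcal S$ has $1000$ consecutive blocked paths with $i\le h$.
- (iv) Every sum of $\zeta_x$ over $\tau$ consecutive steps has absolute value at most $C\sqrt{\tau\log\ell}$.
- (v) $R\le\sqrt\ell$.
- (vi) $|j[y]|\le\ell^{\beta/2}$.

Condition (i) makes the events disjoint. Conditions (i)–(iv) are independent of the trigger, and union bounds show that they fail with probability $O(\ell^{-c})$. By Lemma 5.3, condition (v) fails with unconditional probability $O(\ell^{-7})$, which is much smaller than $\mathbb P(\mathcal T_\iota)$.

For (vi), let $\tilde y$ solve (5) from zero at time $s$. Up to a constant, $y^t-\tilde y^t$ is obtained from $y^s$ by stochastic matrices of range one. Thus $|j[y^t]|$ is at most $\max|\tilde y|$ plus half the oscillation of $y^s$ on the box of Lemma 5.7. That oscillation is independent of the trigger and exceeds $\ell^{\beta/2}$ with probability $O(\ell^{-c})$. Given the auxiliary noise, the coordinates of $\tilde y$ are odd and $C\sqrt{\log\ell}$-Lipschitz in the residual noise. Gaussian concentration completes the estimate for (vi).

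*Part 1.* By (i) and (ii), every unblocked path with $i\le h$ has value $\Lambda$. By (11), (iii) and (iv), there is a constant $c_1>0$ such that, at each $x\in\mathcal S$, the sum of $I+\zeta$ over any $\tau$ consecutive steps in $(t_*+Mb,t_3]$ is at least

$$(2c_1\tau-C)\sqrt{\log\ell}.$$

Choose $\beta$ with $B\sqrt\beta<c_1$. Whenever $R_x(t)<2\ell^\beta$, the argument of $\Psi$ in (4) is at most $3\ell^\beta$, so the amount subtracted is at most $c_1\sqrt{\log\ell}$. A run of $\tau$ such steps therefore increases $R$ by at least $(c_1\tau-C)\sqrt{\log\ell}$.

It follows that such a run lasts $O(\ell^\beta)$ steps, which is less than $Mb$, and loses at most $C\sqrt{\log\ell}$. Hence $R_x(t)\ge\ell^\beta$ on $[t_2,t_3]$. By (vi), the gate is zero there.

*Part 2.* Let $I^\iota$ be the signal computed with both trigger variables set to zero. The pair $(I^\iota,\zeta)$ is independent of those two variables. It equals $(I,\zeta)$ when both are negative, an event of probability $1/4$. Thus Lemma 5.3(3) holds for $I^\iota$ conditionally on $\mathcal T_\iota$, with the constant multiplied by four.

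On $\mathcal A_\iota$, a path from the trigger seed with $i>h$ is reset to zero by the trigger eraser. Paths that wind around the torus reach the segment after $t_4$. By (11) and monotonicity, $I\le I^\iota$ on the segment at all times up to $t_1$ and during $(t_4-Mb,t_4]$.

Consequently, a point of the segment that is quiet for $I^\iota$ at time $t$ has $R=0$, and so $a^t=1$. This uses Lemma 5.3(2), together with (v) when $t=t_4$. ∎

### 5.5 Enhanced dissipation

Let $S_t(\theta)=\mathbb E\big|n^{-1}\sum_x\rho^t(x)e^{-i\theta\cdot x}\big|^2$. The matrices $A[a]$ have norm one, so $S_t\le1$. Writing $\hat V(\theta)=\sum_xV(x)e^{i\theta\cdot x}$, translation invariance gives

$$\mathbb E\langle V,\rho^t\rangle^2=n^{-2}\sum_\theta|\hat V(\theta)|^2S_t(\theta).$$

Put $K_0=(K_++K_-)/2$ and $K_1=(K_+-K_-)/2$. The exchange terms cancel in $\rho$, so

$$\rho^{t+1}=K_0\rho^t+K_1j^t.\tag{12}$$

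Here $K_0=\mathrm{Id}-\frac18\sum_i\nabla_i^\top\nabla_i$, and $K_1$ is a linear combination of two difference operators in direction $\mathbf v$.

**Lemma 5.9.** Let $\mathcal B_\ell=\{\theta:\ |\theta|\le\ell^{-1/2},\ \frac1{200}<\ell|\theta_1+\theta_2|\le\frac1{100}\}$. For $\ell\ge\ell_0$ and $1\le s\le N$,

$$n^{-2}\sum_{\theta\in\mathcal B_\ell}S_s(\theta)\le C\ell^{0.8}\big(g(s)-g(s+20M\ell)\big)+\frac{C\ell^{-c}}s.$$

*Proof.* If the band is nonempty, then $\ell\le n/600$, so Lemma 5.8 applies. Put $\Theta=g(s)-g(s+20M\ell)$, and let $\delta^*(x)$ be the sum of $\delta^t(x)$ over the window. By (8), $\mathbb E\delta^*(x)\le32\Theta$.

For a family of random variables $Z=(Z_\iota)$, define the seminorm $\|Z\|_*$ by $\|Z\|_*^2=\sum_\iota\mathbb E[\mathbf 1_{\mathcal A_\iota}Z_\iota^2]$. Call the family *small* if

$$\|Z\|_*^2\le C\ell^{0.6}\Theta+Cp\,\ell^{-c}/s.$$

Times and weights below may depend on $\iota$.

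*Step 1: pointwise estimates.* One step changes $\phi_\pm(x)$ by at most $C(\sum_{|x'-x|\le1}\delta^t(x'))^{1/2}$. For times in the window with $|t-t'|\le3Mb$, Cauchy–Schwarz and the disjointness of the events give

$$\|\phi^t_\pm(x)-\phi^{t'}_\pm(x)\|_*^2\le Cb\,\Theta.\tag{13}$$

Now let $x\in\mathcal S$ and $t\in[s,t_1]\cup\{t_4\}$. Suppose the segment in Lemma 5.8(2) contains a point with $a^t=1$. Then $j^t(x)^2\le C\ell^{1/4}\sum\delta^*(x')$, where the sum runs over a fixed lattice path of $O(\ell^{1/4})$ sites along the segment. In the opposite case we use (9) and Lemma 5.8(2). Together these give

$$\|j^t(x)\|_*^2\le C\ell^{1/2}\Theta+Cp\,\ell^{-c}/s.\tag{14}$$

*Step 2: test functions.* Let $\nu$ be the law of $(U+U')\mathbf v$, where $U,U'$ are independent and uniform on $\{0,\dots,\ell-1\}$. Put

$$D=t_3-t_2\in[\ell/2,2\ell],\qquad W_\pm=(K_\pm^\top)^D\nu,\qquad W=W_+-W_-.$$

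These functions are supported in $|x|_\infty\le4\ell$.

Under $K_\pm$, the coordinate $x_1-x_2$ performs a lazy simple random walk. After $D$ steps its point probabilities are $O(\ell^{-1/2})$. It leaves $[-b+1,b-1]$ during those steps with probability $O(\ell^{-10})$. Also $\nu\le\ell^{-1}$ and $|\nu(\cdot+\mathbf v)-\nu|\le\ell^{-2}$. These facts give the first two of the bounds

$$W_\pm\le C\ell^{-3/2},\qquad |K_1^\top W|\le C\ell^{-5/2},\qquad |\nabla_iW|\le C\ell^{-2}.$$

The third follows by Fourier inversion on $\mathbb Z^2$, using $|\hat K_\pm|\le e^{-c|\theta|^2}$ and $\int|\hat\nu|\,d\theta_2=2\pi/\ell$.

Since $|\mathcal S|\le C\ell^{1.53}$, each weight $V\in\{\nu,\ W_\pm,\ \ell K_1^\top W,\ \ell^{1/2}\nabla_iW\}$ satisfies

$$\sum_{x\in\mathcal S}\max_\iota|V(x)|\le C\ell^{0.03},\qquad \sum_{x\notin\mathcal S}|V(x)|\le C\ell^{-9}.$$

By the triangle inequality, and (9) outside $\mathcal S$, pairing any such weight with a quantity from (13) or (14) gives a small family.

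*Step 3: crossing the region without exchange.* By (13) and (14), applied at $t_3$ and $t_4$, the family $\langle\nu,j^{t_3}\rangle$ is small. On $\mathcal A_\iota$, the backward walk from time $t_3$ to time $t_2$ follows $K_\pm$ unless it leaves $\mathcal S$. By (9), up to a small family,

$$2\langle\nu,j^{t_3}\rangle=\langle W,\rho^{t_2}\rangle+\langle W_++W_-,j^{t_2}\rangle.$$

By (13) and (14), applied at $t_1$ and $t_2$, both the last term and $\langle W,\rho^{t_2}-\rho^{t_1}\rangle$ are small. Hence $\langle W,\rho^{t_1}\rangle$ is small.

*Step 4: returning to time $s$.* By (12),

$$\langle W,\rho^{t_1}-\rho^s\rangle=\sum_{t=s}^{t_1-1}\langle K_1^\top W,j^t\rangle-\frac18\sum_i\Big\langle\ell^{1/2}\nabla_iW,\ \ell^{-1/2}\sum_{t=s}^{t_1-1}\nabla_i\rho^t\Big\rangle.$$

The first sum has $O(\ell)$ terms, each of which is $\ell^{-1}$ times a small family. In the second sum, the square of the right-hand entry at $x$ is at most $C\delta^*(x)$. Both sums are small, and therefore so is $\langle W,\rho^s\rangle$.

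*Step 5: removing the conditioning.* Each trigger is independent of $\rho^s$. By (9) and Lemma 5.8,

$$\|\langle W,\rho^s\rangle\|_*^2\ge p\min_\iota\mathbb E\langle W,\rho^s\rangle^2-Cp\,\ell^{-c}/s.$$

Finally, $|\hat W|=2|\hat\nu|\,|\hat K_+|^D\,|\sin(D\arg\hat K_+)|$. On $\mathcal B_\ell$, the factors $|\hat\nu|$ and $|\hat K_+|^D$ are bounded below, and

$$c|\theta_1+\theta_2|\le|\arg\hat K_+|\le|\theta_1+\theta_2|.$$

Thus $|\hat W|\ge c$ on the band. Divide by $p$ and use (10). ∎

### 5.6 Bounded stationary variance

**Theorem 5.10 (Main result).** For every $\varepsilon\in(0,1)$ and $\sigma>0$ there is a fixed, $(1+\varepsilon)$-Lipschitz rule of width $O(1/\varepsilon)$, satisfying Assumptions 4.1 and 4.2, with the following property. On every $G_n$, the chain $\bar H^{(t)}$ converges in total variation from every state to a unique invariant measure $\mu_n$, and

$$\boxed{(1-1/N)\,d\sigma^2\ \le\ \mathbb E_{\mu_n}\mathcal V\ \le\ C_\varepsilon\,\sigma^2.}$$

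*Proof.* By Lemma 3.1 and Propositions 4.1 and 5.5, only the upper bound remains. The auxiliary channels have bounded second moments by Lemmas 5.2 and 5.3, and $j[y]$ has by Proposition 5.5. By Lemma 5.6,

$$\mathbb E\,\rho[y^0](0)^2\le\sum_{t\ge0}n^{-2}\sum_{\theta\ne0}S_t(\theta).\tag{15}$$

From (8) and (9), for $1\le T\le N$,

$$\sum_{t\ge T}n^{-2}\sum_\theta|\theta|^2S_t(\theta)\le Cg(T)\le C/T.\tag{16}$$

Since $|\theta|\ge2\pi/n$, the times $t\ge n^2$ contribute $O(1)$ to (15). So does any bounded number of initial times.

On the line $\theta_1+\theta_2\equiv0\pmod{2\pi}$, the symbol of $K_1$ vanishes. There (12) gives $S_t(\theta)\le\big(\frac{1+\cos\theta_1}2\big)^{2t}$. This line contributes at most $Cn^{-2}\sum_{\theta_1\ne0}\theta_1^{-2}=O(1)$.

It remains to treat the other frequencies during $T\le t<2T$, for large dyadic $T\le n^2$. Write $\omega=\theta_1+\theta_2$.

- **Frequencies with $|\theta|>T^{-0.48}$.** By (16), they contribute at most $CT^{-0.04}$.
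- **Frequencies with $|\theta|\le T^{-0.48}$ and $0<|\omega|\le T^{-0.55}$.** There are at most $Cn^2T^{-1.03}$ of them. Since $S_t\le1$, they contribute at most $CT^{-0.03}$.
- **Frequencies with $|\theta|\le T^{-0.48}$ and $|\omega|>T^{-0.55}$.** Each lies in $\mathcal B_\ell$ for a dyadic $\ell\in[T^{0.48}/400,\ T^{0.55}]$. Summing Lemma 5.9 over $t$ gives $C\ell^{1.8}g(T)+C\ell^{-c}$ for one band. The sum over $\ell$ is at most $CT^{-0.01}+CT^{-c}$.

These bounds are summable over dyadic $T$, uniformly in $n$. ∎

**Corollary 5.11 (Scale-invariant oversmoothing).** Under the hypotheses of Theorem 5.1, the ratio $\mathbb E_\mu\mathcal E/\mathbb E_\mu\mathcal V$ is $O(1/\log N)$. For the network of Theorem 5.10, it is bounded below uniformly in $N$.

*Proof.* Combine the two theorems with Lemma 3.1. ∎

**Corollary 5.12 (Continuous symmetry breaking).** Run the rule of Theorem 5.10 on $\mathbb Z^2\times\{+,-\}$. For every real $y_0$, it has a translation-invariant stationary law with finite second moments and $\mathbb E\rho[y](0)=y_0$.

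*Proof.* Add $y_0$ to the residual channel under $\mu_n$. The bounded second moments give a subsequential local weak limit with the stated mean. The map $F$ preserves the mean of the residual channel and gives the other channels mean zero. Hence a step of (1) differs from a step of the shifted projected chain only by the spatial mean of the noise, which tends to zero. Since $F$ is local and continuous, the limit is stationary. ∎

## 6 Discussion

Given the thresholds, the residual channel of the example is nonexpansive. The extra $\varepsilon$ is spent on storing rare noise values for long periods and on coupling them to the exchange between the layers. Three limitations remain.

- The threshold $\alpha=1$ is exact within Assumption 4.3. We do not know whether a fixed rule that is merely $1$-Lipschitz can have bounded variance.
- The example uses edge directions and layer labels. We have not constructed one with unlabeled edges.
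- The constants are very large, and we report no simulations. The results concern the geometry of the stationary representations and make no claim about training or prediction.

## 7 Conclusion

On a two-dimensional lattice, local contraction improves the noise-floor variance bound by a factor of order $\log N$. For every $\varepsilon>0$, a fixed $(1+\varepsilon)$-Lipschitz network removes this factor entirely. On these graphs, no growing improvement of the bound is possible once the Lipschitz constant may exceed one.

## References

[1] M. Haghir Chehreghani. Persistent Gaussian perturbations prevent oversmoothing in recurrent graph neural networks. arXiv:2607.28185, 2026.

[2] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

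[4] F. Di Giovanni, J. Rowbottom, B. Chamberlain, T. Markovich, M. Bronstein. Understanding convolution on graphs via energies. TMLR, 2023.

[5] B. Bamieh, M. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. IEEE Trans. Automat. Control 57, 2012.

[6] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. IEEE Trans. Automat. Control 64, 2019.

[7] N. D. Mermin, H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Phys. Rev. Lett. 17, 1966.

[8] P. Miłoś, R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. Comm. Math. Phys. 340, 2015.

[9] J. Toner, Y. Tu. Long-range order in a two-dimensional dynamical XY model: how birds fly together. Phys. Rev. Lett. 75, 1995.

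[10] K. Bassler, Z. Rácz. Existence of long-range order in the steady state of a two-dimensional, two-temperature XY model. Phys. Rev. E 52, 1995.

[11] R. Großmann, F. Peruani, M. Bär. Superdiffusion, large-scale synchronization, and topological defects. Phys. Rev. E 93, 2016.

[12] H. Nakano, Y. Minami, S. Sasa. Long-range phase order in two dimensions under shear flow. Phys. Rev. Lett. 126, 2021.

[13] L. Galliano, M. Cates, L. Berthier. Two-dimensional crystals far from equilibrium. Phys. Rev. Lett. 131, 2023.

[14] (Quasi-)long-range order in a nonequilibrium XY model with conserved noise. arXiv:2612.24064, 2026.

[15] P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. Ann. Appl. Probab. 10, 2000.

[16] V. Zaburdaev, S. Denisov, J. Klafter. Lévy walks. Rev. Mod. Phys. 87, 2015.

[17] J. Nash. Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. 80, 1958.

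[18] M. Schonbek. $L^2$ decay for weak solutions of the Navier–Stokes equations. Arch. Ration. Mech. Anal. 88, 1985.

[19] R. Loynes. The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc. 58, 1962.

[20] S. Chatterjee. Superconcentration in surface growth. Random Structures Algorithms 62, 2023.

[21] H. Osada. Diffusion processes with generators of generalized divergence form. J. Math. Kyoto Univ. 27, 1987.

[22] O. Okechukwu. Local decisions, diffusive influence, and lower bounds for graphical balanced allocation. arXiv:2609.38726, 2026.

[23] A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. Rend. Lincei Mat. Appl. 26, 2015.
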